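# A sign characterization of the local error bound condition for linear inequality constrained nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the local error bound condition is characterized for continuously differentiable systems $F(x)=0$ subject to $Ax\ge b$. It fails at a solution $x^*$ exactly when, at feasible points arbitrarily close to $x^*$, the residual signs and the active constraints match a Farkas multiplier of the Jacobian $F'(x^*)$. No magnitudes, rates or derivatives at other points enter. When the condition holds, its best local constant is the largest of finitely many Hoffman constants. The condition is also necessary and sufficient for local convergence of an inexact Levenberg-Marquardt method under all Jacobian errors of a small fixed size. The proofs rest on a theorem of the alternative for nearly linear systems on polyhedra, which needs no constraint qualification. In the same setting, this theorem removes the remainder terms from the enhanced Fritz John conditions. For quadratic $F$ with rational data, deciding the error bound is $\forall\mathbf R$-complete, even with one inequality. Polynomially many arithmetic operations suffice if the linearized system has a strictly feasible solution.

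*Keywords:* local error bound, Levenberg-Marquardt method, derivative-free optimization, system of nonlinear equations, quasinormality, Hoffman constant

*2020 MSC:* 49J53, 65K05, 90C30, 90C46, 90C60

## 1. Introduction

In this paper, we study the assumption behind the local theory of Levenberg-Marquardt methods for the system

$$(P)\qquad F(x)=0,\qquad x\in\Omega=\{x\mid Ax\ge b\},$$

where $F=(f_1,\dots,f_q)^T$ is continuously differentiable and $A\in\mathbf R^{l\times n}$ has rows $a_i^T$. Let $X^*$ be the solution set. The *local error bound condition* holds at $x^*\in X^*$ if there are $c,r>0$ such that

$$\operatorname{dist}(x,X^*)\le c\|F(x)\|\qquad\text{for all }x\in\Omega\cap B(x^*,r).\tag{1.1}$$

Slack variables bring every finite system of smooth equations and inequalities into the form (P). Hence (1.1) includes the error bound, or metric subregularity, constraint qualification of nonlinear programming.

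Yamashita and Fukushima [28] showed that an error bound can replace nonsingularity in the proof of quadratic convergence of the Levenberg-Marquardt method. Kanzow, Yamashita and Fukushima [18] treated convex constraints, and Behling and Fischer [5] treated inexact constrained steps. Zhang and Conn [29] replaced the Jacobian by interpolation models. Wang and Zhu [27] combined such models with inexact steps and affine scaling for (P), assuming an error bound for a scaled gradient. Their paper raises two questions. Which linearly constrained systems satisfy these conditions? Can a method with an inaccurate Jacobian do without them?

Without inequalities, the answer to the first question is known. Behling and Iusem [7] proved that the error bound makes $X^*$ a manifold, and Izmailov, Kurennoy and Solodov [17] characterized it by noncriticality. Constrained counterparts were studied in [6, 12]. There are also many sufficient conditions, among them Robinson's condition [24], constant rank conditions [3], and the quasinormality of Hestenes [15, 21].

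Exact characterizations for general constrained systems have been quantitative. They use uniformly bounded multipliers at nearby solutions [21, 30], or a gradient inequality at nearby points [1]; see also [31]. The closest to ours is due to Andreani, Haeser, Prado and Secchin [1]. They proved that the error bound is equivalent to the relaxed quasinormality of [2]. That condition comes from the enhanced Fritz John theorem of Bertsekas and Ozdaglar [9]. It involves sequences along which the constraints with zero multiplier are violated by amounts of smaller order than the other constraints.

We show that these smaller violations can be made exactly zero. The error bound then becomes a property of one Jacobian and a finite list of sign vectors. The main results are as follows.

- Condition (1.1) fails if and only if feasible points arbitrarily near $x^*$ have the sign pattern of a Farkas multiplier of $F'(x^*)$ (Theorem 5.1). The same data determine the best local constant (Theorem 5.2).
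- If the Levenberg-Marquardt iteration with its Jacobian frozen at $F'(x^*)$ drives the residual to zero from every nearby feasible point, however slowly, then (1.1) holds. Conversely, (1.1) gives linear convergence under Jacobian errors whose allowed size depends only on $F'(x^*)$ and $A$ (Theorem 5.1).
- For smooth minimization subject to (P), the enhanced Fritz John conditions hold with no violation of the constraints whose multipliers vanish (Theorem 5.5).
- For quadratic systems with rational data, deciding (1.1) is $\forall\mathbf R$-complete. If the linearization has a strictly feasible solution, polynomially many arithmetic operations suffice (Theorems 6.1 and 6.2).

We also determine exactly when the scaled error bound of [27] holds, and show that polyhedrality cannot be dropped.

The paper has the following structure. Section 2 introduces the linear model and the sign patterns, and Section 3 states the algorithm. Section 4 proves the theorem of the alternative. The local results are in Section 5 and the complexity results in Section 6. Section 7 contains examples.

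**Notation:** Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $B(x,r)$ is a closed ball. The maps $\operatorname{sgn}$ and $(\cdot)_+$ act componentwise, with $\operatorname{sgn}0=0$. The active set is $I(x)=\{i\mid a_i^Tx=b_i\}$. For a matrix $J$, we write $F-J$ for the map $x\mapsto F(x)-Jx$. The following constants recur.

- $H$: the Hoffman constant of $(J,A)$;
- $H_I$: the Hoffman constant of the homogeneous system with active set $I$;
- $\kappa$: the infimum of all $c$ for which (1.1) holds with some $r$, and $\infty$ if there is no such $c$.

## 2. Model properties

In this section, we fix a matrix $J\in\mathbf R^{q\times n}$ and consider the linear model

$$m_x(y)=F(x)+J(y-x).$$

It needs only one value of $F$ at each new point.

**Definition 2.1** A point $z\in\Omega$ is *$J$-stationary* if $y=z$ minimizes $\|m_z(y)\|$ over $\Omega$. It is *spurious* if, in addition, $F(z)\ne0$.

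By the optimality conditions for convex quadratic programs, $z\in\Omega$ is $J$-stationary if and only if

$$J^TF(z)=\sum_{i\in I(z)}\lambda_ia_i\qquad\text{for some }\lambda_i\ge0.\tag{2.1}$$

**Definition 2.2** The *pattern* of $x\in\Omega$ is the pair $(\operatorname{sgn}F(x),I(x))$. A pair $(s,I)$ is a *Farkas pattern* of $J$ if $s\ne0$ and there are $w\in\mathbf R^q$ and $\lambda_i\ge0$ with

$$\operatorname{sgn}w=s,\qquad J^Tw=\sum_{i\in I}\lambda_ia_i.\tag{2.2}$$

We call $w$ a *Farkas multiplier* for the pattern.

Condition (2.2) is a linear feasibility problem that involves only $J$ and $A$. By (2.1), every spurious point has a Farkas pattern.

**Lemma 2.1** [16] There is a constant $H\ge 0$, depending only on $J$ and $A$, such that

$$\operatorname{dist}\big(x,\{y\in\Omega\mid Jy=v\}\big)\le H\|Jx-v\|\qquad\text{for all }x\in\Omega,\ v\in J\Omega.\tag{2.3}$$

For an index set $I$, let

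$$T_I=\{d\mid a_i^Td\ge0,\ i\in I\},\qquad K_I=T_I\cap\ker J.$$

We define $H_I$ as the least nonnegative constant such that $\operatorname{dist}(d,K_I)\le H_I\|Jd\|$ on $T_I$. It is finite by Lemma 2.1 applied to $T_I$.

**Lemma 2.2** Let $F-J$ be $\varepsilon$-Lipschitz on $U\subseteq\Omega$. If the pattern of $x\in U$ has a Farkas multiplier $w$, then

$$w^TF(x)\le w^TF(y)+\varepsilon\|w\|\|y-x\|\qquad\text{for all }y\in U.\tag{2.4}$$

If $z\in U$ is $J$-stationary, then

$$\|F(z)\|\le\|F(y)\|+\varepsilon\|y-z\|\qquad\text{for all }y\in U.\tag{2.5}$$

**Proof** For $i\in I(x)$ we have $a_i^T(y-x)\ge0$. By (2.2), $w^TJ(y-x)\ge0$. Since $\|F(y)-F(x)-J(y-x)\|\le\varepsilon\|y-x\|$, inequality (2.4) follows. If $F(z)\neq0$, take $x=z$ and $w=F(z)$, and divide by $\|F(z)\|$ to obtain (2.5). Otherwise (2.5) is trivial. $\square$

## 3. The algorithm

In this section, we state a constrained Levenberg-Marquardt scheme of the type studied in [5, 18]. Both the Jacobian and the step may be inexact.

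**Algorithm**

*Initialization Step*

Choose $x_0\in\Omega$ and set $k=0$.

*Main Step*

1. If $F(x_k)=0$, stop. Otherwise choose a matrix $B_k$ and numbers $\mu_k,\eta_k\ge0$.

2. Let $\psi_k(d)=\|F(x_k)+B_kd\|^2+\mu_k\|d\|^2$. Find $d_k$ such that $x_k+d_k\in\Omega$ and
$$\psi_k(d_k)\le\min_{x_k+d\in\Omega}\psi_k(d)+\eta_k^2\|F(x_k)\|^2.\tag{3.1}$$
If $\mu_k=\eta_k=0$, take the minimizer of least norm.

3. Set $x_{k+1}=x_k+d_k$, increase $k$ by one and go to 1.

A run that stops is continued as a constant sequence.

**Remark 1** The matrix $B_k$ may be the Jacobian of an interpolation model, as in [27, 29]. Only its accuracy is used below. If $\eta_k>0$ and $x_k\in\operatorname{int}(\Omega)$, a slightly shortened exact step satisfies (3.1) and stays in the interior.

**Remark 2** The choice $B_k=J$, $\mu_k=\mu$, $\eta_k=0$ for all $k$ is called the *frozen iteration* with parameter $\mu$. For every $\mu\ge0$, it does not move from a $J$-stationary point.

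## 4. Global convergence and a theorem of the alternative

In this section, we show that the frozen iteration with $\mu=0$ converges for nearly linear systems. We do not assume differentiability, solvability or a constraint qualification.

**Assumption 4.1** There is $\varepsilon\ge0$ with $\varepsilon H<1$ such that $F-J$ is $\varepsilon$-Lipschitz on $\Omega\cap B(x_0,\rho)$, where

$$\rho=\frac{H\|F(x_0)\|}{1-\varepsilon H}.$$

**Theorem 4.1** Under Assumption 4.1, the frozen iteration with $\mu=0$ converges to a $J$-stationary point $z$ with $\|z-x_0\|\le\rho$.

**Proof** The set $J\Omega$ is a nonempty polyhedron. Let $\Pi$ be the Euclidean projection onto it, and put

$$v(x)=\Pi(Jx-F(x)).$$

Since $\Pi$ is nonexpansive, $v$ is $\varepsilon$-Lipschitz on $\Omega\cap B(x_0,\rho)$.

We have $m_x(y)=Jy-(Jx-F(x))$. Hence the minimizers of $\|m_x\|$ over $\Omega$ are exactly the points $y\in\Omega$ with $Jy=v(x)$. The iterate $x_{k+1}$ is the minimizer of $\|m_{x_k}\|$ nearest to $x_k$. By (2.3),

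$$Jx_{k+1}=v(x_k),\qquad\|d_k\|\le H\|Jx_k-v(x_k)\|.\tag{4.1}$$

Because $Jx_0=\Pi(Jx_0)$, this gives $\|d_0\|\le H\|F(x_0)\|$. If $k\ge1$ and $x_0,\dots,x_k\in B(x_0,\rho)$, then

$$\|d_k\|\le H\|v(x_{k-1})-v(x_k)\|\le\varepsilon H\|d_{k-1}\|.$$

Thus $\sum_{j\le k}\|d_j\|\le\rho$. By induction the sequence stays in the ball, and it converges to some $z\in\Omega\cap B(x_0,\rho)$. Passing to the limit in (4.1) gives $Jz=v(z)$, so $z$ is $J$-stationary. $\square$

**Corollary 4.2** Let $\Omega\ne\emptyset$, let $F-J$ be $\varepsilon$-Lipschitz on $\Omega$, and let $2\varepsilon H<1$. Then exactly one of the following holds.

(i) The system (P) is solvable, and $\operatorname{dist}(x,X^*)\le\dfrac{H}{1-\varepsilon H}\|F(x)\|$ for all $x\in\Omega$.

(ii) There is a spurious point.

**Proof** If (ii) fails, Theorem 4.1 applied from each $x\in\Omega$ gives (i). Suppose that (i) holds and $z$ is spurious. Then (2.5) gives

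$$\|F(z)\|\le\varepsilon\operatorname{dist}(z,X^*)\le\frac{\varepsilon H}{1-\varepsilon H}\|F(z)\|<\|F(z)\|,$$

a contradiction. $\square$

**Remark 3** For $\varepsilon=0$, Corollary 4.2 combines the Farkas lemma with Hoffman's bound. For $\Omega=\mathbf R^n$, the iteration in Theorem 4.1 is the modified Newton method of Ben-Israel [8]. The contraction argument is that of Nadler [23], and is familiar from regularity theorems such as [24]. Here the projection $\Pi$ makes every linear subproblem consistent, so that Hoffman's lemma can take the place of regularity.

## 5. Local convergence and the error bound

In this section, we prove the characterization and its consequences.

**Assumption 5.1** The map $F$ is continuously differentiable on an open set containing $\Omega$, $x^*\in X^*$, and $J=F'(x^*)$.

Let $\varepsilon(r)$ be the maximum of $\|F'(x)-J\|$ over $\Omega\cap B(x^*,r)$. This set is convex, so

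$$F-J\text{ is }\varepsilon(r)\text{-Lipschitz on }\Omega\cap B(x^*,r),\qquad\lim_{r\to0}\varepsilon(r)=0.\tag{5.1}$$

We write $\bar x$ for a solution nearest to $x$. Note that $\|\bar x-x^*\|\le2\|x-x^*\|$.

Let $\Sigma$ be the set of patterns that occur in every neighborhood of $x^*$. There are finitely many patterns, so all points of $\Omega$ sufficiently close to $x^*$ have their patterns in $\Sigma$.

**Theorem 5.1** Under Assumption 5.1, the following statements are equivalent.

(a) The local error bound condition (1.1) holds.

(b) The set $\Sigma$ contains no Farkas pattern of $J$.

(c) Some neighborhood of $x^*$ contains no spurious point.

(d) For each $\theta$ with $0<\theta\le1/(18(H+1))$, there is a neighborhood of $x^*$ with the following property. Every run of the algorithm that starts there and uses
$$\|B_k-J\|\le\theta,\qquad\mu_k=\theta^2,\qquad\eta_k\le\theta$$
converges to a solution, and $\|F(x_{k+1})\|\le\frac12\|F(x_k)\|$ for all $k$.

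(e) For some $\mu\ge0$, the frozen iteration satisfies $\inf_k\|F(x_k)\|=0$ for every $x_0\in\Omega$ sufficiently close to $x^*$.

If these statements hold, then $\kappa\le H$.

**Proof** (a)$\Rightarrow$(b). Suppose that points $x_k\to x^*$ of $\Omega$ share a Farkas pattern with multiplier $w$. Let $\omega$ be the smallest nonzero $|w_i|$. Since $\operatorname{sgn}F(x_k)=\operatorname{sgn}w$, we have $w^TF(x_k)\ge\omega\|F(x_k)\|>0$. By (5.1) and (2.4) with $y=\bar x_k$,

$$0<\omega\|F(x_k)\|\le o(1)\operatorname{dist}(x_k,X^*).$$

This contradicts (1.1).

(b)$\Rightarrow$(c). Every spurious point has a Farkas pattern.

(c)$\Rightarrow$(a). Let $r$ be so small that $\varepsilon(r)H<1$ and $B(x^*,r)$ contains no spurious point. Put $c_r=H/(1-\varepsilon(r)H)$. Every $x\in\Omega$ sufficiently close to $x^*$ satisfies

$$\|x-x^*\|+c_r\|F(x)\|\le r.$$

Then Assumption 4.1 holds with $x_0=x$. Theorem 4.1 gives a $J$-stationary point $z\in B(x^*,r)$ with $\|z-x\|\le c_r\|F(x)\|$. This point is not spurious, so it solves (P). Hence (a) holds, and letting $r\to0$ gives $\kappa\le H$.

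(a)$\Rightarrow$(d). By the implications already proved, $\kappa\le H$. Put $c=H+1$. Choose $r$ so that (1.1) holds with $c$ and $r$, and $\varepsilon(2r)\le\theta$. Then $F-B_k$ is $2\theta$-Lipschitz on $\Omega\cap B(x^*,2r)$. Suppose that

$$\|x_k-x^*\|+6c\|F(x_k)\|\le r,\tag{5.2}$$

which is true for $k=0$ when $x_0$ is close to $x^*$. Comparing $d_k$ with $\bar x_k-x_k$ in (3.1), we obtain

$$\psi_k(d_k)\le5\theta^2\|\bar x_k-x_k\|^2+\theta^2\|F(x_k)\|^2\le9c^2\theta^2\|F(x_k)\|^2.$$

Therefore $\|d_k\|\le3c\|F(x_k)\|$ and $x_{k+1}\in B(x^*,r)$. Moreover,

$$\|F(x_{k+1})\|\le\|F(x_k)+B_kd_k\|+2\theta\|d_k\|\le9c\theta\|F(x_k)\|\le\tfrac12\|F(x_k)\|.$$

These estimates give (5.2) for $k+1$. The steps are summable and the residuals tend to zero, which proves (d).

(d)$\Rightarrow$(e). Take $\mu=\theta^2$.

(e)$\Rightarrow$(c). By Remark 2, a run started at a spurious point has a constant nonzero residual. $\square$

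**Remark 4** The implication (a)$\Rightarrow$(b) is essentially contained in [1], and (a)$\Rightarrow$(d) follows the usual Levenberg-Marquardt argument. The new part is that each of the qualitative statements (b), (c) and (e) implies (a). Necessity concerns Jacobian errors of a fixed size. A method whose Jacobian error vanishes may converge without (1.1), as Newton's method does for $x^2=0$.

The patterns also determine the best constant. For earlier estimates and limit formulas, see [11, 20].

**Theorem 5.2** Under Assumption 5.1, $\kappa=\infty$ if $\Sigma$ contains a Farkas pattern. Otherwise,

$$\kappa=\max\{H_I\mid(0,I)\in\Sigma\}.$$

**Proof** By Theorem 5.1 we may assume $\kappa<\infty$.

Let $(0,I)\in\Sigma$, and take solutions $y_k\to x^*$ with $I(y_k)=I$. Fix $d\in T_I$ and $c>\kappa$. Choose any positive $\tau_k\to0$ such that $y_k+\tau_kd\in\Omega$. By (5.1), the residual at this point has norm $\tau_k(\|Jd\|+o(1))$. Hence there are solutions $y_k+\tau_ke_k$ with

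$$\|e_k-d\|\le c\|Jd\|+o(1).\tag{5.3}$$

The vectors $e_k$ are bounded and lie in $T_I$. Since $F$ vanishes at both $y_k$ and $y_k+\tau_ke_k$, (5.1) gives $Je_k\to0$. Every cluster point of $\{e_k\}$ therefore lies in $K_I$, and $\operatorname{dist}(d,K_I)\le c\|Jd\|$. This proves $H_I\le\kappa$.

For the reverse inequality, assume $\kappa>0$. Choose $x_k\to x^*$ in $\Omega\setminus X^*$ with $t_k/\|F(x_k)\|\to\kappa$, where $t_k=\|x_k-\bar x_k\|$. After passing to a subsequence, $I(\bar x_k)=I$ is constant and $u_k=(x_k-\bar x_k)/t_k$ converges to a unit vector $u$. Then $(0,I)\in\Sigma$, $u\in T_I$ and $\|Ju\|=1/\kappa$.

Let $d\in K_I$. Apply (5.3) with $y_k=\bar x_k$ and $\tau_k=o(t_k)$. This gives solutions $\bar x_k+\tau_ke_k$ with $e_k\to d$. They are no closer to $x_k$ than $\bar x_k$ is, so

$$2u_k^Te_k\le(\tau_k/t_k)\|e_k\|^2.$$

In the limit, $u^Td\le0$. As this holds for all $d\in K_I$, we obtain $1=\operatorname{dist}(u,K_I)\le H_I/\kappa$. $\square$

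For nonlinear programming, Theorem 5.1 takes the following form.

**Corollary 5.3** Let $h$ and $g$ be continuously differentiable maps on $\mathbf R^n$, and let $x^*\in S=\{x\mid h(x)=0,\ g(x)\le0\}$. A bound $\operatorname{dist}(x,S)\le c\|(h(x),g(x)_+)\|$ holds near $x^*$ if and only if there do not exist $(w,\nu)\ne0$ and $x_k\to x^*$ such that

$$h'(x^*)^Tw+g'(x^*)^T\nu=0,\qquad\operatorname{sgn}h(x_k)=\operatorname{sgn}w,\qquad\operatorname{sgn}g(x_k)_+=\operatorname{sgn}\nu.\tag{5.4}$$

**Proof** Let $F(x,s)=(h(x),g(x)+s)$ with $s\ge0$. The minimum of $\|F(x,s)\|$ over $s\ge0$ is $\|(h(x),g(x)_+)\|$, attained at $s=(-g(x))_+$. Hence (1.1) at $(x^*,-g(x^*))$ implies the stated bound. Conversely, if $\bar x\in S$ is nearest to $x$, then $(\bar x,-g(\bar x))$ is a solution, and

$$\|s+g(\bar x)\|\le\|F(x,s)\|+O(\|x-\bar x\|).$$

So the two bounds are equivalent.

At $(x,s)$, condition (2.2) consists of the first two equations of (5.4) together with $\nu\ge0$, $\nu^Ts=0$ and $\operatorname{sgn}(g(x)+s)=\operatorname{sgn}\nu$. These imply $\operatorname{sgn}g(x)_+=\operatorname{sgn}\nu$. Conversely, (5.4) gives a Farkas pattern at $(x_k,(-g(x_k))_+)$. Now apply Theorem 5.1. $\square$

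The constants in Theorem 4.1 are uniform. We therefore obtain a characterization of Robinson stability [14] as well.

**Corollary 5.4** Let $F(p,x)$ and its Jacobian $F'_x(p,x)$ be continuous on $\mathbf R^m\times\Omega$. Let $F(p^*,x^*)=0$ and $J=F'_x(p^*,x^*)$, and let $X^*(p)$ be the solution set for the parameter $p$. The following are equivalent.

(i) There is $c$ such that $X^*(p)\neq\emptyset$ and $\operatorname{dist}(x,X^*(p))\le c\|F(p,x)\|$ for all $(p,x)\in\mathbf R^m\times\Omega$ near $(p^*,x^*)$.

(ii) For all $(p,x)\in\mathbf R^m\times\Omega$ near $(p^*,x^*)$, the pair $(\operatorname{sgn}F(p,x),I(x))$ is not a Farkas pattern of $J$.

**Proof** For each $\varepsilon>0$, the maps $F(p,\cdot)-J$ with $p$ near $p^*$ are $\varepsilon$-Lipschitz on a common neighborhood of $x^*$ in $\Omega$. Take $\varepsilon H\le1/2$. For $(p,x)$ near $(p^*,x^*)$, Theorem 4.1 gives a $J$-stationary point of $F(p,\cdot)$ within $2H\|F(p,x)\|$ of $x$. Under (ii) this point is a solution, which proves (i).

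Under (i), the nearest solutions tend to $x^*$ as $(p,x)\to(p^*,x^*)$. The proof of (a)$\Rightarrow$(b) then gives (ii). $\square$

Next we sharpen the enhanced Fritz John conditions. In [9], which allows a general closed set $\Omega$, the components with $w_i=0$ are only of smaller order than the others along the sequence $x_k$. For polyhedral $\Omega$ they can be made zero.

**Theorem 5.5** Under Assumption 5.1, let $x^*$ be a local minimizer of a continuously differentiable function $f_0$ on $X^*$. Then there are $w_0\ge0$, $w\in\mathbf R^q$ and $\lambda\ge0$, with $(w_0,w)\ne0$ and $\operatorname{supp}\lambda\subseteq I(x^*)$, such that

$$w_0\nabla f_0(x^*)+J^Tw=A^T\lambda.\tag{5.5}$$

They can be chosen so that, if $w\ne0$, some sequence $x_k\to x^*$ in $\Omega$ satisfies

$$f_0(x_k)<f_0(x^*),\qquad\operatorname{sgn}F(x_k)=\operatorname{sgn}w,\qquad\operatorname{supp}\lambda\subseteq I(x_k).$$

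If (1.1) holds, such multipliers have $w_0>0$.

**Proof** Let $\gamma$ be the distance from $\nabla f_0(x^*)$ to the cone generated by $\{a_i\mid i\in I(x^*)\}$. If $\gamma=0$, take $w_0=1$ and $w=0$.

Assume $\gamma>0$. For $\delta>0$, consider on $\Omega\times\mathbf R_+$ the map

$$\hat F_\delta(x,t)=\big(f_0(x)-f_0(x^*)+\delta+t,\ F(x)\big).$$

Its Jacobian at $(x^*,0)$ does not depend on $\delta$, and $\|\hat F_\delta(x^*,0)\|=\delta$. For small $\delta$, Theorem 4.1 with this Jacobian gives a stationary point $(z,t)$ within $O(\delta)$ of $(x^*,0)$. Put $(w_0,w)=\hat F_\delta(z,t)$. This vector is nonzero, because $x^*$ is a local minimizer.

By (2.1), $w_0\ge0$ and (5.5) holds with $\lambda\ge0$ and $\operatorname{supp}\lambda\subseteq I(z)\subseteq I(x^*)$. Hence $\gamma w_0\le\|J^Tw\|$. It follows that $w\ne0$ and $\|w\|\ge\gamma'w_0$, where $\gamma'=\gamma/(1+\|J\|)$. By (2.5) with $y=(x^*,0)$,

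$$w_0\sqrt{1+\gamma'^2}\le\|(w_0,w)\|\le\delta+o(\delta).$$

Thus $w_0<\delta$ for small $\delta$, and $f_0(z)-f_0(x^*)=w_0-\delta-t<0$.

Now choose $\delta_k\to0$ so that the corresponding points $x_k=z$ share one pattern. The multipliers obtained at the first of these points have all the stated properties. If $w_0=0$, this pattern is a Farkas pattern in $\Sigma$, and (1.1) fails by Theorem 5.1. $\square$

We now return to the assumption of Wang and Zhu. Let $\Phi=\frac12\|F\|^2$ and $D(x)=\operatorname{diag}\{Ax-b\}$. Their affine scaling measure, with the least squares multiplier, is

$$\chi(x)=\min_\lambda\big(\|\nabla\Phi(x)-A^T\lambda\|^2+\lambda^TD(x)\lambda\big)^{1/2}.$$

Assumption 5.5 of [27] requires, for some $\sigma>0$, that

$$\chi(x)\ge\sigma\operatorname{dist}(x,X^*)\qquad\text{for }x\in\Omega\text{ near }x^*.\tag{5.6}$$

**Proposition 5.6** Under Assumption 5.1, suppose that $Ax>b$ is solvable, and let $V=\{d\mid a_i^Td=0,\ i\in I(x^*)\}$. Then (5.6) holds if and only if (1.1) holds and $JV=J\mathbf R^n$. In that case, $x^*$ is a limit of strictly feasible solutions.

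**Proof** Let $P_V$ be the orthogonal projector onto $V$. Write $g=\nabla\Phi(x)$ and $\delta=\operatorname{dist}(x,X^*)$. As $x\to x^*$, we have $g=J^TF(x)+o(\delta)$ and $g=O(\delta)$.

There is $\lambda=O(\|g\|)$, supported on $I(x^*)$, with $A^T\lambda=g-P_Vg$. The slacks indexed by $I(x^*)$ tend to zero, so $\chi(x)\le\|P_Vg\|+o(\delta)$. The other slacks are bounded away from zero. A minimizing $\lambda$ therefore has $\lambda_i=O(\chi(x))$ for $i\notin I(x^*)$, and hence $\|P_Vg\|=O(\chi(x))$. Consequently, (5.6) is equivalent to

$$\|P_VJ^TF(x)\|\ge\sigma'\delta\qquad\text{for }x\in\Omega\text{ near }x^*,\tag{5.7}$$

with some $\sigma'>0$.

Suppose that (5.7) holds. It clearly implies (1.1). For $d\in T_{I(x^*)}$, choose $d'\in V$ such that $J(d+d')$ is orthogonal to $JV$. The points $x_t=x^*+t(d+d')$ are feasible for small $t>0$, and $P_VJ^TF(x_t)=o(t)$. By (5.7), $\operatorname{dist}(x_t,X^*)=o(t)$. Thus $F(x_t)=o(t)$ and $J(d+d')=0$. Since $T_{I(x^*)}$ spans $\mathbf R^n$, we obtain $JV=J\mathbf R^n$.

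Conversely, assume this identity and (1.1). We have $F(x)=J(x-\bar x)+o(\delta)$ with $J(x-\bar x)\in JV$. The map $P_VJ^T$ is injective on $JV$, so (1.1) yields (5.7).

Finally, take a direction from $x^*$ to a strictly feasible point, and subtract an element of $V$ with the same image under $J$. This gives $d$ with

$$Jd=0,\qquad a_i^Td>0\quad\text{for all }i\in I(x^*).\tag{5.8}$$

By (1.1), there are solutions $x^*+td+o(t)$. They are strictly feasible for small $t>0$. $\square$

In particular, (5.6) never holds at an isolated boundary solution.

The last result of this section shows that linear constraints are essential. Definition 2.1 makes sense for any closed convex set. Such a set is *boundedly polyhedral* if its intersection with every polytope is a polytope or empty.

**Proposition 5.7** If a closed convex set $\Omega$ is not boundedly polyhedral, then (c)$\Rightarrow$(a) in Theorem 5.1 fails on $\Omega$ for some affine $F$ and some solution $x^*$.

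**Proof** By a theorem of Klee [19], a closed convex set is boundedly polyhedral if its cone of feasible directions is closed at every point. Hence there are $x^*\in\Omega$ and a unit vector $d$ that is a limit of feasible directions at $x^*$ but is not itself feasible.

Let $F(x)=x-x^*-dd^T(x-x^*)$. The model equals $F$, so no point is spurious. We have $X^*\subseteq x^*-\mathbf R_+d$. There are points $x_k=x^*+t_k(d+o(1))\in\Omega$ with $t_k\downarrow0$. At these points $\|F(x_k)\|=o(t_k)$, while $\operatorname{dist}(x_k,X^*)\ge(1-o(1))t_k$. $\square$

## 6. Complexity of verification

In this section, $F$ is a polynomial map of degree at most two. The input consists of the rational coefficients of $F$, rational $A$ and $b$, and a rational solution $x^*$.

The class $\exists\mathbf R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP, and $\forall\mathbf R$ is the class of its complements. We use two known results.

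- Deciding whether rational quadratic forms have a common nonzero real root is $\exists\mathbf R$-complete [25].
- Deciding whether a rational point lies in the closure of a set, given by a quantifier-free polynomial formula with rational coefficients, is in $\exists\mathbf R$ [10].

**Theorem 6.1** Deciding (1.1) is $\forall\mathbf R$-complete, even when $l=1$.

**Proof** Let $W$ be the set of pairs $(x,\lambda)$ with

$$Ax\ge b,\quad\lambda\ge0,\quad\lambda^T(Ax-b)=0,\quad J^TF(x)=A^T\lambda,\quad\|F(x)\|^2>0.$$

By Carathéodory's theorem, the multiplier in (2.1) can be supported on linearly independent rows. It is then $O(\|F(z)\|)$. By Theorem 5.1, condition (1.1) fails if and only if $(x^*,0)$ is in the closure of $W$. This proves membership in $\forall\mathbf R$.

For hardness, let $p=(p_1,\dots,p_m)$ be quadratic forms in a vector $u$. With $v\in\mathbf R^m$ and scalars $r,t,y$, consider at the origin the system

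$$v-p(u)=0,\quad r-\|u\|^2=0,\quad t-r^2=0,\quad y-\|v\|^2+rt=0,\qquad y\ge0.$$

Here $J^TF=(0,F)$. By (2.1), the spurious points are exactly those that satisfy the first three equations, $y=0$, and

$$\|u\|^6>\|p(u)\|^2.$$

If $p$ has a nonzero root, its small multiples give spurious points tending to the origin. Otherwise $\|p(u)\|^2\ge c\|u\|^4$ for some $c>0$, and there are no spurious points near the origin. Theorem 5.1 completes the reduction. $\square$

The next result counts arithmetic operations and comparisons on rational numbers at unit cost. It does not bound the bit complexity. The proof combines Newton's method with a bound on the order of vanishing, as Balaji et al. [4] do for algebraic power series. The use of Newton's method at unit cost follows Tiwari [26].

**Theorem 6.2** If some $d$ satisfies (5.8), then (1.1) can be decided with polynomially many arithmetic operations and comparisons. This includes the case with no active inequality. If $Ax>b$ is solvable, then (5.6) can always be decided with polynomially many such operations.

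**Proof** The last assertion follows from the first and Proposition 5.6, because $JV=J\mathbf R^n$ is a rank test and implies (5.8). For the first assertion, translate $x^*$ to the origin and clear denominators. Let $r=\operatorname{rank}J$ and $m=n-r$.

*Step 1: reduction to an identity.* Near the origin, $M=\{x\mid J^TF(x)=0\}$ is an analytic manifold of dimension $m$, with tangent space $\ker J$ at the origin. Multiplying (2.1) by $d^T$ shows that $\lambda=0$ at nearby $J$-stationary points. These points therefore form $M\cap\Omega$.

A curve in $M$ with tangent $d$ enters the interior of $\Omega$. By the identity theorem on a connected chart of $M$, statement (c) of Theorem 5.1 holds if and only if $F$ vanishes on $M$ near the origin.

Choose a nonsingular $r\times r$ submatrix of $J$, with determinant $\Delta$ (put $\Delta=1$ if $r=0$). Let $F_1$ be the corresponding equations and $v$ the corresponding variables, and write $x=(u,v)$. The set $M_1=\{F_1=0\}$ is also a manifold of dimension $m$ near the origin. If $F$ vanishes on one of $M$ and $M_1$, that manifold is contained in the other, and they coincide locally. So it suffices to test whether $F$ vanishes on $M_1$. This is trivial if $m=0$.

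Replace $u$ by $\Delta^2u$ and $v$ by $\Delta v$. By Cramer's rule, $F_1=0$ becomes $v=G(u,v)$. Here $G$ is an integer quadratic map with no constant term and no linear term in $v$. Its solution $v(u)$ is a power series with integer coefficients. For each remaining equation $g$, we must decide whether

$$\varphi(u)=g(u,v(u))$$

is identically zero.

*Step 2: the order of vanishing.* Suppose that $\varphi\not\equiv0$, and let $\omega$ be its lowest total degree. For generic $\xi$, the number $\omega$ is the multiplicity of the origin as an isolated root of

$$v=G(t\xi,v),\qquad g(t\xi,v)=0.$$

Bézout's bound for isolated roots [13] gives $\omega\le2^{r+1}$.

Put $\beta=2^{r+1}+1$ and $N=\beta^{m+1}$, and substitute $u_i=t^{\beta^m+\beta^{i-1}}$. The monomials of degree $\omega$ receive distinct exponents below $(\omega+1)\beta^m$. Monomials of higher degree receive exponents at least $(\omega+1)\beta^m$. The resulting integer series $\hat\varphi(t)$ is therefore nonzero, with order $j<N$.

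*Step 3: a gap.* We now use the maximum norm. Let $C\ge1$ bound the sum of the absolute values of all coefficients of $G$ and $g$, and put $\delta=(4C)^{-2}$. For complex $\|u\|\le\delta$ and $\|v\|\le1/(4C)$,

$$\|G(u,v)\|\le\frac1{16C},\qquad\|G'_v(u,v)\|\le\frac12.$$

By the contraction principle, $v(u)$ is holomorphic for $\|u\|\le\delta$, with $\|v(u)\|\le1/(16C)$. Thus $|\hat\varphi(t)|\le1$ for $|t|\le\delta$. By Cauchy's estimate, the coefficient of $t^i$ has modulus at most $\delta^{-i}$.

Let $t_0=\delta^N/4$. The leading coefficient is a nonzero integer, so

$$|\hat\varphi(t_0)|\ge t_0^j-2(t_0/\delta)^{j+1}\ge t_0^j/2\ge t_0^N/2.$$

If instead $\varphi\equiv0$, then $\hat\varphi(t_0)=0$. It is therefore enough to compute $\hat\varphi(t_0)$ with error less than $t_0^N/4$.

*Step 4: evaluation.* Since $\log N=O(n^2)$, repeated squaring computes $t_0$, $t_0^N$ and $u=u(t_0)$ in polynomially many operations. Apply Newton's method to $v-G(u,v)=0$, starting from $v=0$. Its errors satisfy

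$$e_0\le\frac1{16C},\qquad e_{k+1}\le2Ce_k^2.$$

Hence the iterates stay in $\|v\|\le1/(8C)$, and $2Ce_k\le8^{-2^k}$. In this region $g$ is $C$-Lipschitz in $v$. The required accuracy is reached after $O(n^2+\log\log(4C))$ steps, each of which solves one linear system. $\square$

## 7. Examples

In this section, we apply the sign test to three systems at $x^*=0$. The first two use Corollary 5.3.

**Example 1**

$$g_1=x_1^2-x_2\le0,\qquad g_2=x_2-2x_1^2\le0,\qquad g_3=g_1^3\le0.$$

The nonzero vectors $\nu\ge0$ with $g'(0)^T\nu=0$ have supports $\{3\}$, $\{1,2\}$ or $\{1,2,3\}$. An infeasible point violates exactly $\{1,3\}$ or $\{2\}$. No set occurs in both lists, so the error bound holds. Quasinormality and the constant rank condition of [3] both fail, and the feasible set consists of two cusps.

**Example 2**

$$0\le x_2\le x_1^2,\qquad0\le x_3\le-x_1^2x_2.$$

The feasible set is the $x_1$-axis. At each of its points, the tangent cone equals the linearized cone. However, the points $(t,t^2,-t^4/2)$ with $t\neq0$ violate exactly the two constraints on $x_3$, whose gradients at the origin are opposite. Hence the error bound fails.

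**Example 3**

$$F(u,y)=y-u^TQu=0,\qquad u\ge0,\quad y\ge0,$$

where $Q$ is symmetric. The spurious points are the feasible points with $y=0$ and $u^TQu<0$. Thus (1.1) holds if and only if $Q$ is copositive, and then $\kappa=1$ by Theorem 5.2. By [22], deciding (1.1) is therefore co-NP-hard already for one quadratic equation on an orthant. The scaled bound (5.6) fails for every $Q$, because $V=\{0\}$ and $J\ne0$.

## 8. Final conclusions

For continuously differentiable equations on a polyhedron, the Jacobian at a solution and the nearby sign patterns determine whether the local error bound holds. They also determine its best local constant. The error bound is exactly what the Levenberg-Marquardt scheme needs in order to converge locally under Jacobian errors of a small fixed size. The scaled condition of Wang and Zhu is the error bound together with a rank condition on the smallest face containing the solution. For rational quadratic systems, one inequality makes verification $\forall\mathbf R$-complete. We leave open whether the case covered by Theorem 6.2 can be decided in polynomial bit complexity.
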